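# On the Node Complexity of Weighted Tree Automata in Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper we study how many units a recursive neural network needs to implement a weighted tree automaton of rank $N\ge2$. Implementation means that a network of fixed size can reach any accuracy on any finite set of trees. Depth, weights, and state coding are unrestricted. The activation functions come from any finite set that contains the logistic function and is definable in an o-minimal structure. We consider automata that are *full* (the reachable vectors do not lie in a definable cone of lower dimension) and *nondegenerate* (a certain bilinear form is nonsingular). For a fixed alphabet and rank, we prove that their node complexity is within a constant factor of the border multiplicative complexity of their transition maps. For binary trees, this amounts to border tensor rank, and one logistic layer attains it. We deduce that, for fixed $N$ and all $l,m\ge2$, almost every stochastic tree grammar with $m$ nonterminals and $l$ binary-coded labels has node complexity $\Theta(\sqrt{lm^{N+1}}+m^{\lfloor N/2\rfloor+1})$. Over a fixed alphabet, almost every binary grammar thus needs $\Theta(m^2)$ units, whereas counting parameters gives only $\Omega(m^{3/2})$. As a corollary we obtain automata whose node complexity determines the exponent of matrix multiplication.**

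***Index Terms*—Border rank, knowledge injection, node complexity, o-minimality, recursive neural networks, stochastic tree grammars.**

## I. Introduction

RECURSIVE neural networks process a labeled tree by applying the same feedforward network at every node, from the frontier to the root [2], [3]. The *node complexity* of a tree automaton is the least number of units with which such a network can reproduce its behavior.

Gori, Küchler, and Sperduti [1] studied this quantity for deterministic automata and threshold units, extending earlier work on sequences [4], [5]. For fixed rank, their worst-case bound is the square root of the number of transitions. The explanation is that $z$ units have about $z^2$ weights, and a careful construction uses them all. Threshold constructions carry over to sigmoidal units [6]. Two considerations lead us beyond this setting.

1) *Theoretical Interest:* it was suggested in [1] that a better coding of the states, or the use of sigmoidal units, could save further units. Counting cannot tell how far such savings go for a given automaton. With analog units it is hard to exclude anything, since one real number can hold an entire tree [8] or an entire table [9].
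2) *Application Perspectives:* one aim of [1] was to inject tree grammars into networks. In practice the rules of a grammar often carry probabilities, and the network has to compute the probability of a tree. The corresponding machine is a weighted tree automaton [7].

We give an answer for individual automata. We require that a network of fixed size reach arbitrary accuracy, that its activation functions be tame in the sense of Section II-B, and that the automaton be full and nondegenerate (Definition 3). Then the obvious implementation, which stores the vector of state weights and updates it with as few multiplications as possible, is optimal up to a factor depending only on the alphabet size and the rank. No coding, depth, gating mechanism, or tame activation function gains more than this factor.

Almost every stochastic grammar with at least two labels and two nonterminals satisfies the hypotheses. Over a fixed alphabet, the square-root law for these grammars turns out to hold for odd rank and to fail for even rank, including the binary case. We know of no earlier lower bound for unrestricted analog recursive networks that exceeds the one given by counting parameters.

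Upper bounds for simulating weighted tree automata by transformers are given in [10]. Tensor rank has been used to analyze architectures that are tensor decompositions by design [11], [12]. The approximation of products by sigmoids, and lower bounds by Taylor expansion for networks with real inputs, appear in [13], [14]. Our algebraic steps adapt Strassen's truncation of power series [15] and the cut at half the degree of Valiant *et al.* [16]. Our two-layer construction uses the splitting of monomials found in [17].

The new difficulty is that our inputs are discrete. The network may assign unrelated vectors to different trees, and may change them whenever the tolerance changes, so there is nothing to differentiate. We show that any such coding can be replaced by a smooth one on an open set. The tool is o-minimality, brought to neural networks in [18], in a combinatorial form due to Basu [19] and to Chernikov and Starchenko [20].

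Section II fixes the definitions, and Section III gives the upper bounds. Section IV proves the lower bound for individual automata. Section V applies it to stochastic grammars.

## II. Background

### A. Weighted Tree Automata

Let $\mathcal U$ be an alphabet of $l$ labels, and let $N\ge2$. As in [1], trees are filled up to rank $N$. A tree is either the void tree $\bot$ or has the form $a(t_1,\dots,t_N)$ with $a\in\mathcal U$.

*Definition 1:* A *weighted tree automaton* $\mathcal A$ with $m$ states consists of a frontier vector $\phi\in\mathbb R^m$, a final vector $\gamma\in\mathbb R^m$, and a multilinear map $T_a:(\mathbb R^m)^N\to\mathbb R^m$ for each label $a$. It computes $f(t)=\gamma\cdot\mu(t)$, where

$$\mu(\bot)=\phi,\qquad \mu(a(t_1,\dots,t_N))=T_a(\mu(t_1),\dots,\mu(t_N)).$$

Write $T_a[q;q_1,\dots,q_N]$ for the coefficients of the $q$th coordinate of $T_a$. The automaton is a *stochastic grammar* if $\gamma$ is the first unit vector and, for each $q$, the numbers $\phi[q]$ and $T_a[q;q_1,\dots,q_N]$ together form a probability vector. They are the probabilities of the rules $q\to\bot$ and $q\to a(q_1,\dots,q_N)$, and $f(t)$ is the probability of deriving $t$. "Almost every grammar" refers to the uniform distribution on this product of $m$ simplices.

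### B. Tame Activation Functions

We fix an o-minimal expansion of the real field that contains the exponential function. A set or function is *definable* if it is described by a first-order formula of this structure, with real constants allowed. O-minimality means that every definable subset of $\mathbb R$ is a finite union of points and intervals. The real field with exponentiation is an example [21]. It defines the threshold, rectifier, logistic, hyperbolic tangent, square, and reciprocal functions.

A *definable family* is obtained from one formula by varying finitely many real parameters. A definable subset of $\mathbb R^d$ with empty interior is called *thin*. We use the following standard facts [22], [23].

- **(O1)** In a definable family of subsets of $\mathbb R$, the number of connected components is bounded.
- **(O2)** Definable sets have a dimension. It is not increased by closure or by definable maps, and that of a finite union is the maximum over its parts. If all fibers of a definable surjection have dimension $j$, the dimension of its domain exceeds that of its image by $j$. Thin subsets of $\mathbb R^d$ are those of dimension less than $d$, and they have measure zero. The boundary of a definable set is thin.
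- **(O3)** A point can be chosen definably from each nonempty member of a definable family.
- **(O4)** For each $r$, a definable function on an open set is $C^r$ outside a closed thin set, and the derivatives of a definable family form a definable family. A definable set of dimension $d$ is a $C^r$ submanifold of dimension $d$ outside a relatively closed definable subset of smaller dimension.

We also fix a finite set of definable activation functions $\mathbb R\to\mathbb R$ that includes the logistic function $\sigma(y)=1/(1+e^{-y})$.

### C. Recursive Neural Networks

Each label $a$ is presented as a distinct string $\lambda(a)$ of $\lceil\log_2 l\rceil$ bits. A recursive network with $z$ units assigns a vector $x(t)\in\mathbb R^z$ to every tree. The vector $x(\bot)$ is arbitrary. For $t=a(t_1,\dots,t_N)$,

$$x_g(t)=\sigma_g(p_g),\qquad g=1,\dots,z,$$

where $\sigma_g$ is an activation function and the net input $p_g$ is an affine function of

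$$\lambda(a),\quad x(t_1),\dots,x(t_N),\quad x_1(t),\dots,x_{g-1}(t).$$

The output $o(t)$ is an affine function of $x(t)$. The *architecture* is the list $\sigma_1,\dots,\sigma_z$. The *weights* are all the affine coefficients together with $x(\bot)$.

Any depth and all across-level connections are allowed. A separate output network can be included among the units. A product is a difference of two squares, so gated cells such as those of [3] are covered, at a constant factor, by admitting the square as an activation function.

*Definition 2:* An architecture *implements* $\mathcal A$ if, for every finite set of nonvoid trees and every $\varepsilon>0$, some choice of weights gives $|o(t)-f(t)|\le\varepsilon$ on that set. The *node complexity* $K(\mathcal A)$ is the least number of units in such an architecture.

A lower bound on $K(\mathcal A)$ therefore applies also to exact computation and to uniform approximation on all trees.

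*Definition 3:* The automaton is *full* if no thin set contains the cone

$$\mathcal C=\{s\,\mu(t): s\in\mathbb R,\ t\text{ a tree}\}.$$

It is *nondegenerate* if, for some label $b$, the bilinear form

$$B(\xi,\xi')=\gamma\cdot T_b(\xi,\xi',\phi,\dots,\phi)$$

is nonsingular.

For example, $\mathcal A$ is full if $\mathcal C$ is dense in some nonempty open set.

### D. Multiplicative Complexity

For a multilinear map $T$, let $L(T)$ be the least number of multiplications in a division-free straight-line program for $T$, affine combinations being free. The *rank* $R(T)$ is the least number of terms $c\,\ell_1(\xi_1)\cdots\ell_N(\xi_N)$ whose sum is $T$, where $c$ is a vector and the $\ell_j$ are linear forms.

The *border* quantity $\underline L(T)$ is the least $n$ such that $T$ is a limit of multilinear maps with $L\le n$. The *border rank* $\underline R(T)$ is defined likewise [24].

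We use the theorem of Baur and Strassen [25]: if a polynomial can be computed with $n$ multiplications, then all its first partial derivatives can be computed together with $3n$ multiplications.

## III. Upper Bounds

### A. Background Knowledge

A *product unit* of arity $j$ outputs $y_1\cdots y_j$ if certain label bits have prescribed values, and outputs zero otherwise. Each $y_i$ is an affine function of the children's vectors $\xi_1,\dots,\xi_N\in\mathbb R^m$ and of earlier product units. The following lemma uses the product formula of [13].

*Lemma 1:* Suppose that one linear combination of product units, with vector coefficients, equals $T_a(\xi_1,\dots,\xi_N)$ whenever the label is $a$. If the units have arities $j_1,\dots,j_n$, then $\mathcal A$ is implemented by $1+\sum_i2^{j_i}$ logistic units in the same number of layers.

*Proof:* Choose $c$ with $\sigma^{(j)}(c)\ne0$. Let $\chi$ be the number of prescribed bits that are wrong, which is affine in $\lambda(a)$. Consider

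$$\frac{1}{(2h)^j\sigma^{(j)}(c)}\sum_{s\in\{-1,1\}^j}s_1\cdots s_j\;\sigma\Big(c+h\sum_i s_iy_i-\chi/h\Big).$$

As $h\to0^+$, this is $y_1\cdots y_j+O(h)$ if $\chi=0$, by Taylor's formula. If $\chi\ge1$, it is $O(h^{-j}e^{-1/h})$. Both estimates are uniform for bounded $y_i$.

Replace each product unit by these $2^j$ logistic units, and absorb their linear combination into the weights of the units that read it. Add one unit with constant net input $-1/h$, and give it coefficient $\phi$ in the combination that represents the state. In $x(\bot)$, this unit has value one and all others have value zero.

We obtain a linear function $\tilde\mu(t)$ of $x(t)$ such that

$$\tilde\mu(\bot)=\phi,\qquad\tilde\mu(a(t_1,\dots,t_N))=\tilde T_a(\tilde\mu(t_1),\dots,\tilde\mu(t_N)),$$

where $\tilde T_a\to T_a$ uniformly on bounded sets. By induction, $\tilde\mu(t)\to\mu(t)$ for each tree. Take $o(t)=\gamma\cdot\tilde\mu(t)$. □

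*Remark:* For a stochastic grammar with $\phi>0$, the convergence is uniform over *all* trees. In the maximum norm, $\|T_a(\xi_1,\dots,\xi_N)\|\le\kappa\prod_j\|\xi_j\|$ for some $\kappa<1$. Suppose $\|\tilde T_a-T_a\|\le\eta\le1-\kappa$ on arguments of norm at most one. By induction, a tree of height $H$ satisfies

$$\|\mu(t)\|\le\kappa^H,\qquad \|\tilde\mu(t)\|\le\min\{1,\ \kappa^H+\eta/(1-\kappa)\}.$$

The error is therefore small on all tall trees, and only finitely many trees remain.

### B. Networks Derived from Multiplication Schemes

*Theorem III.1 (Multiplicative Implementation):* Every weighted tree automaton is implemented by $1+4\sum_a\underline L(T_a)$ logistic units. It is also implemented by a single layer of $1+2^N\sum_a\underline R(T_a)$ logistic units.

*Proof:* Each value $f(t)$ is continuous in the maps $T_a$. It therefore suffices to prove the statements with $L$ and $R$.

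In a program for $T_a$ we may assume that no factor has a constant term, since expanding such terms changes only the free affine operations. Every product then has only terms of degree at least two. So does $T_a$, and hence the outputs are linear combinations of the products alone. Turn each product into a product unit of arity two that tests for the label $a$, add the outputs over all labels, and apply Lemma 1.

For the second statement, use one product unit of arity $N$ for each term of a rank decomposition. □

### C. Networks with Two Hidden Layers

*Theorem III.2 (Two Layers Implementation):* For fixed $N$, every weighted tree automaton with $m$ states and $l$ labels is implemented by two layers of logistic units, followed by the affine output, with

$$O\big(\sqrt{lm^{N+1}}+m^{\lfloor N/2\rfloor+1}\big)$$

units.

*Proof:* Put $n=\lceil N/2\rceil$. Split the label bits into a string $a'$ of length $b'$ and a string $a''$ of length $b''$. Unused label codes are given the zero map.

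The first layer consists of the product units

$$Y_{\alpha,q_1,\dots,q_n}=[a'=\alpha]\prod_{j\le n}\xi_j[q_j].$$

For every $\alpha',q,q_{n+1},\dots,q_N$, the second layer contains the product unit

$$[a''=\alpha']\prod_{j>n}\xi_j[q_j]\sum_{\alpha,q_1,\dots,q_n}T_{\alpha\alpha'}[q;q_1,\dots,q_N]\,Y_{\alpha,q_1,\dots,q_n}.$$

The sum of the second-layer units with a given $q$ is the $q$th coordinate of $T_a(\xi_1,\dots,\xi_N)$.

The layers have sizes $2^{b'}m^n$ and $2^{b''}m^{\lfloor N/2\rfloor+1}$, whose product is at most $2lm^{N+1}$. Take the largest $b'$ for which the first size does not exceed the second. Then either $b''=0$, or the sizes differ by a factor of at most four. In both cases Lemma 1 gives the bound. □

## IV. A Lower Bound on the Node Complexity

The proof has three steps. We replace the arbitrary coding by a definable one, we pass from approximation of values to approximation of derivatives, and we read a multiplication scheme off the chain rule.

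### A. From an Arbitrary Coding to a Definable One

The first two lemmas are weak forms of the cell decompositions and Ramsey-type theorems of [19], [20]. We include short proofs.

*Lemma 2:* Let $\{S_b\}$ be a definable family of subsets of $\mathbb R^d$. There are a definable family $\mathcal X$ and a function $\nu$ such that, for every $n\ge1$, the intersection of any $n$ sets $S_b$ is a union of at most $\nu(n)$ members of $\mathcal X$.

*Proof:* We use induction on $d$, the case $d=0$ being trivial. For $y\in\mathbb R^{d-1}$, the fiber $S_b(y)\subseteq\mathbb R$ has at most $C$ components, by (O1). Let $I_{b,i}(y)$ be the $i$th from the left, or the empty set if there is none. For $\pi=(b,i,b',i')$, put

$$J_\pi(y)=I_{b,i}(y)\cap I_{b',i'}(y),\qquad S'_{\pi,c}=\{y:J_\pi(y)\subseteq S_c(y)\}.$$

A nonempty intersection of finitely many intervals equals the intersection of two of them. Hence, for a set $E$ of $n$ parameters,

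$$\bigcap_{c\in E}S_c=\bigcup_\pi\Big\{(y,u):u\in J_\pi(y),\ y\in\bigcap_{c\in E}S'_{\pi,c}\Big\},$$

where $\pi$ ranges over the $(Cn)^2$ choices with $b,b'\in E$.

The induction hypothesis for the family $\{S'_{\pi,c}\}$ gives $\mathcal X'$ and $\nu'$. Let $\mathcal X$ consist of the sets $\{(y,u):y\in X',\,u\in J_\pi(y)\}$ with $X'\in\mathcal X'$, and let $\nu(n)=(Cn)^2\nu'(n)$. □

*Lemma 3:* Let $\{\Psi_c\}$ be a definable family of subsets of $(\mathbb R^d)^k$. There is a definable family $\mathcal X$ with the following property. For every $r$ there is an $r^*$ such that, if $A^k\subseteq\Psi_c$ and $|A|\ge r^*$, then

$$X_1\times\dots\times X_k\subseteq\Psi_c$$

for some $X_1,\dots,X_k\in\mathcal X$, each containing at least $r$ points of $A$.

*Proof:* For $k=1$, take $X_1=\Psi_c$. For $k>1$, apply Lemma 2 to the sections

$$S_{c,y}=\{u:(u,y)\in\Psi_c\},\qquad y\in(\mathbb R^d)^{k-1},$$

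obtaining $\mathcal X'$ and $\nu$. The sets

$$\Psi'_{c,X}=\{y:X\subseteq S_{c,y}\},\qquad X\in\mathcal X',$$

form a definable family. By induction it has an associated family $\mathcal X''$ and, given $r$, a bound $r'$.

Put $r^*=\max\{r',\,r\,\nu((r')^{k-1})\}$, and choose $A'\subseteq A$ of size $r'$. The set $A$ lies in the intersection of the $S_{c,y}$ with $y\in(A')^{k-1}$. By Lemma 2, some $X_1\in\mathcal X'$ inside this intersection contains at least $r$ points of $A$. Then $(A')^{k-1}\subseteq\Psi'_{c,X_1}$, and induction supplies $X_2,\dots,X_k$.

Take $\mathcal X=\mathcal X'\cup\mathcal X''$. This family does not depend on $r$. □

*Lemma 4 (Definable Coding):* Let $H_w:(\mathbb R^d)^k\to\mathbb R$ be a definable family of functions, and let $F$ be a polynomial on $(\mathbb R^m)^k$. Let $\mathcal C\subseteq\mathbb R^m$ be contained in no thin set. Suppose that, for every finite $D\subseteq\mathcal C$ and every $\varepsilon>0$, there are $w$ and a map $e:D\to\mathbb R^d$ such that

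$$|H_w(e(\xi_1),\dots,e(\xi_k))-F(\xi_1,\dots,\xi_k)|\le\varepsilon\quad\text{on }D^k.$$

Then there are a number $\rho>0$ and a definable family of maps with the following property. For every $\varepsilon>0$ there are $w$, open cubes $Q_1,\dots,Q_k\subseteq\mathbb R^m$ of side $2\rho$, and maps $e_i:Q_i\to\mathbb R^d$ from that family such that

$$|H_w(e_1(\xi_1),\dots,e_k(\xi_k))-F(\xi_1,\dots,\xi_k)|\le\varepsilon\quad\text{on }Q_1\times\dots\times Q_k.\tag{1}$$

*Proof:* Let $\Psi_{w,\varepsilon}$ be the set of tuples $((\xi_1,y_1),\dots,(\xi_k,y_k))$ satisfying $|H_w(y)-F(\xi)|\le\varepsilon$. Lemma 3 gives a family $\{X_c:c\in\mathbb R^p\}$ of subsets of $\mathbb R^{m+d}$. Let $P_c$ be the projection of $X_c$ to $\mathbb R^m$.

Put $r=p+1$, and let $Z$ be the closure of

$$\bigcup_c(\operatorname{bd}P_c)^r\subseteq(\mathbb R^m)^r.$$

By (O2), $\dim Z\le p+r(m-1)<rm$, so $Z$ is thin.

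We next choose a sequence of distinct points of $\mathcal C$ such that no subsequence of length $r$ belongs to $Z$. Put $Z_r=Z$. For $j=r-1,\dots,1$, let $Z_j$ be the set of $j$-tuples over which the fiber of $Z_{j+1}$ is not thin. Each $Z_j$ is thin, by (O2). Choose the points one at a time, keeping every subsequence of length $j\le r$ outside $Z_j$. A new point must avoid $Z_1$, the earlier points, and the fibers of $Z_{j+1}$ over earlier subsequences of length $j<r$. These are finitely many thin sets, so they do not cover $\mathcal C$.

Let $D$ consist of the first $r^*$ points. Since $Z$ is closed, there is a $\rho>0$ such that every subsequence of $D$ of length $r$ is at distance greater than $\rho$ from $Z$ in the maximum norm. Neither $D$ nor $\rho$ depends on $\varepsilon$.

Given $\varepsilon$, take $w$ and $e$ from the hypothesis, and apply Lemma 3 to $A=\{(\xi,e(\xi)):\xi\in D\}$. We obtain

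$$X_{c_1}\times\dots\times X_{c_k}\subseteq\Psi_{w,\varepsilon},$$

where each $P_{c_i}$ contains $r$ points of $D$. If all these $r$ points were within $\rho$ of $\operatorname{bd}P_{c_i}$, their tuple would be within $\rho$ of $Z$. So one of them is the center of an open cube $Q_i$ of side $2\rho$ that misses the boundary. Being connected, $Q_i$ lies in $P_{c_i}$.

By (O3), there is a definable family of maps $P_c\to\mathbb R^d$ whose graphs lie in $X_c$. Their restrictions to the cubes satisfy (1). □

### B. Derivatives

*Lemma 5:* Let $g_1,g_2,\dots$ belong to one definable family, each being defined on a fixed open cube outside a thin set. If $g_n\to0$ in measure, then each partial derivative of $g_n$, of any fixed order, tends to zero in measure.

*Proof:* By (O4) and induction, it suffices to treat a first derivative $\partial_i$. Fix $\eta,\theta>0$. Consider the set of points near which $g_n$ is $C^1$ and at which $|g_n|\le\eta$ and $|\partial_ig_n|>\theta$.

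By (O1), this set meets every line parallel to the $i$th axis in at most $C$ intervals, where $C$ is independent of $n$, $\eta$, and $\theta$. By the mean value theorem, each interval has length at most $2\eta/\theta$. The set therefore has measure $O(\eta/\theta)$.

It follows that the upper limit of the measure of $\{|\partial_ig_n|>\theta\}$ is $O(\eta/\theta)$ for every $\eta>0$, and so it is zero. □

From now on, $k=N+1\ge3$. For a function of $k$ blocks $\xi_1,\dots,\xi_k\in\mathbb R^m$ and a set $S\subseteq[k]=\{1,\dots,k\}$, let $\partial_S$ denote the derivative taken once in each block of $S$. Its value at a point is a multilinear form in those blocks.

*Definition 4:* A $k$-linear form is *$n$-realizable* if it is the value of $\partial_{[k]}G$ at some point, where $G$ is the affine output of a feedforward network with $n$ units. Each input of the network may be an arbitrary function of a single block. All inputs and activation functions must be $C^k$ near the points at which they are evaluated.

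Realizability is preserved by an invertible linear substitution in any block. Call a set $S\subseteq[k]$ *large* if $|S|>k/2$, and *small* otherwise. Let $\beta$, which depends only on $k$, be the number of pairs $(S,\pi)$ in which $\pi$ is a partition of $S\subseteq[k]$.

*Lemma 6:* Let $F$ be $n$-realizable.

1) $L(F)\le k\beta n$.
2) $F$ is a sum of one term for each unit and each partition $\pi$ of a large set $S$ into small sets. The term is a product of multilinear forms, one on each part of $\pi$ and one on $[k]\setminus S$.
3) If $k=3$, then $F$ is a sum of $4n$ products of three linear forms.

*Proof:* Let unit $g$ have net input $p_g$ and value $y_g=\sigma_g(p_g)$. At the given point, for nonempty $S$, the chain rule reads

$$\partial_Sy_g=\sum_{\pi\text{ a partition of }S}\sigma_g^{(|\pi|)}(p_g)\prod_{I\in\pi}\partial_Ip_g.\tag{2}$$

Here $\partial_Ip_g$ is a linear combination of the $\partial_Iy_h$ with $h<g$, plus a contribution from the inputs. That contribution is a linear form if $|I|=1$. It is zero if $|I|\ge2$, because each input depends on only one block. The factors $\sigma_g^{(|\pi|)}(p_g)$ are constants. Thus (2) is a straight-line program with at most $k\beta$ multiplications per unit, which proves 1).

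For large $S$, let $E_{g,S}$ be the sum of the terms of (2) in which all parts are small. We claim that, for large $S$,

$$\partial_Sy_g=\sum_{h\le g}\ \sum_{S'\subseteq S\text{ large}}E_{h,S'}\,C^{g,S}_{h,S'},\tag{3}$$

where $C^{g,S}_{h,S'}$ is a multilinear form on $S\setminus S'$, a constant if that set is empty.

Indeed, each term of (2) outside $E_{g,S}$ has exactly one large part $I$. Since $|I|\ge2$, the form $\partial_Ip_g$ is a linear combination of the $\partial_Iy_h$ with $h<g$. Substitute (3) for these, by induction on $g$, and collect the coefficient of each $E_{h,S'}$. This proves the claim.

The form $F$ is a linear combination of the $\partial_{[k]}y_g$. Collecting coefficients once more and expanding each $E_{h,S'}$ gives 2). For $k=3$ there are four large sets, and each has only one partition into small sets, namely into singletons. This gives 3). □

### C. The Main Theorem

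*Theorem IV.1 (Lower Bound, Node Complexity):* Let $\mathcal A$ be full and nondegenerate, and let it be implemented by an architecture with $z$ units. Then, for every label $a$, the form $\xi_k\cdot T_a(\xi_1,\dots,\xi_N)$ is a limit of $(2z+2k)$-realizable forms. Consequently,

$$\underline L(T_a)\le c_N\,z,$$

where $c_N$ depends only on $N$. For $N=2$,

$$\underline R(T_a)\le8z+24.$$

*Proof:* Let $b$ and $B$ be as in Definition 3. Consider the trees

$$\tau=b\big(a(t_1,\dots,t_N),\,t_k,\,\bot,\dots,\bot\big).$$

We have $f(\tau)=F(\mu(t_1),\dots,\mu(t_k))$, where

$$F(\xi_1,\dots,\xi_k)=B(T_a(\xi_1,\dots,\xi_N),\xi_k).$$

Unfolding the network with weights $w$ at the two displayed nodes gives

$$o(\tau)=G_w(x(t_1),\dots,x(t_k)),$$

where $G_w$ is a feedforward network with $2z$ units. Define

$$H_w((s_1,x_1),\dots,(s_k,x_k))=s_1\cdots s_k\,G_w(x_1,\dots,x_k).$$

Each of the $k$ extra multiplications takes two squaring units. So $H_w$ is a definable family of networks with $n=2z+2k$ units.

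Let $D\subseteq\mathcal C$ be finite. Write each $\xi\in D$ as $s\mu(t)$, and put $e(\xi)=(s,x(t))$. Only finitely many trees $\tau$ arise, and $F$ is multilinear. Definition 2 therefore gives the hypothesis of Lemma 4.

Apply that lemma with $\varepsilon=1/j$, for $j=1,2,\dots$. Let $G^{(j)}=H_w(e_1,\dots,e_k)$ be the resulting function. After translation to a common cube, the functions $G^{(j)}-F$ belong to one definable family and tend to zero uniformly. Since $\partial_{[k]}F=F$ at every point, Lemma 5 shows that

$$\partial_{[k]}G^{(j)}\longrightarrow F\quad\text{in measure}.\tag{4}$$

We check that $\partial_{[k]}G^{(j)}$ is $n$-realizable outside a thin set. By (O4), all activation functions are $C^k$ outside a finite set $E\subseteq\mathbb R$. Discard the points near which some $e_i$ is not $C^k$. For each unit $g$ and each $c\in E$, discard also the boundary of the set where $p_g=c$. The discarded set is thin.

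At any remaining point, each unit either has its net input outside $E$ or has a locally constant net input. In the latter case, replace its activation function by a constant. The conditions of Definition 4 then hold. By (4), $F$ is a limit of $n$-realizable forms. Since $B$ is nonsingular, a linear substitution in the last block proves the first assertion.

The map $T_a$ is the gradient of $\xi_k\cdot T_a$ with respect to $\xi_k$. Part 1) of Lemma 6 and the Baur–Strassen theorem give $\underline L(T_a)\le3k\beta n$. The function $f$ is not constant on nonvoid trees, since otherwise the nonsingular form $B$ would be constant on pairs of reachable vectors, which a full automaton allows only if $m=1$. Thus either $z\ge1$, or we are in that trivial case, which we cover by the convention that an architecture has at least one unit. Hence $n\le(2k+2)z$, proving the second assertion.

For $N=2$, part 3) of Lemma 6 gives $\underline R(T_a)\le4n=8z+24$. □

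Together with Theorem III.1, this determines the node complexity of individual automata.

*Corollary 1:* For fixed $l$ and $N$, every full and nondegenerate automaton satisfies

$$K(\mathcal A)=\Theta\big(\max_a\underline L(T_a)\big).$$

For $N=2$,

$$\tfrac18\max_a\underline R(T_a)-3\ \le\ K(\mathcal A)\ \le\ 4\sum_a\underline R(T_a)+1,$$

and the upper bound is achieved by a single logistic layer.

*Corollary 2:* There are binary automata $\mathcal A_n$, with four labels and $n^2$ states, such that $K(\mathcal A_n)=n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication.

*Proof:* For $n\ge2$, the group $SL_n(\mathbb R)$ has a dense subgroup with two generators [26]. Let $C_a$ range over these generators and their inverses. On $n\times n$ matrices, put

$$T_a(X,Y)=XC_aY,\qquad\phi=I,\qquad f(t)=\operatorname{tr}\mu(t).$$

The cone $\mathcal C$ is dense in the matrices of positive determinant, and the form $\operatorname{tr}(XC_aY)$ is nonsingular. Each $T_a$ has the border rank of $n\times n$ matrix multiplication, which is $n^{\omega+o(1)}$ [24]. Apply Corollary 1. □

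*Remark:* On a restricted set of arguments, analog units can bypass tensor rank. Suppose that a bilinear map and its arguments have entries in $\{0,1\}$. Its $m$ outputs are the digits, in a base exceeding $m^2$, of one number $\sum_i\xi_1[i]\,\ell_i(\xi_2)$ with suitable linear forms $\ell_i$. Taking the base to be a power of two, $m$ products and $O(m\log m)$ threshold units recover all the outputs, whatever the rank. Theorem IV.1 shows that no such packing survives arbitrary accuracy on a full automaton.

## V. Does the Square-Root Law Hold for Stochastic Grammars?

The vectors $\mu(t)$ of a positive grammar tend to zero as $t$ grows, and their directions need not be dense in any open set. Fullness therefore requires an argument. We use the self-similarity of the set of directions; related questions about self-affine sets are studied in [28].

*Lemma 7:* Let $l,m,N\ge2$, and fix a label $a$. For almost every stochastic grammar, the automaton restricted to the label $a$ is full and nondegenerate. Hence so is the whole automaton.

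*Proof:* Since $l\ge2$, the pair $(\phi,T_a)$ has an absolutely continuous distribution. Almost surely its entries are positive and the form $B$ for the label $a$ is nonsingular. Define two matrices by

$$A\xi=T_a(\xi,\phi,\dots,\phi),\qquad A'\xi=T_a(\phi,\xi,\phi,\dots,\phi).$$

For fixed $\phi\ne0$, the linear map $T_a\mapsto(A,A')$ is onto the space of pairs with $A\phi=A'\phi$. This is seen in a basis that begins with $\phi$. The following properties therefore hold almost surely.

1) Both matrices are positive and invertible.
2) The eigenvalues $\lambda_0,\dots,\lambda_{m-1}$ of $A$ satisfy no nontrivial multiplicative relation with integer exponents. Each such relation confines $A$ to a proper algebraic set, and there are countably many relations.
3) If $v_0,\dots,v_{m-1}$ are the corresponding complex eigenvectors, with $v_0$ the Perron vector, then all coordinates of $A'v_0$ in this basis are nonzero. Indeed, $v_0$ is almost surely not parallel to $\phi$, so that $A'v_0$ has an absolutely continuous distribution given $\phi$ and $A$.

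Put $\theta_i=\lambda_i/\lambda_0$ for $1\le i<m$. Then $0<|\theta_i|<1$. Let $\theta_+$ and $\theta_-$ be the largest and smallest of these moduli, and choose an integer $r$ with $\theta_+^r<\theta_-$.

Let $\Delta$ be the simplex of probability vectors. A word $W$ in $A,A'$ acts on $\Delta$ by multiplication followed by normalization. This action is smooth and has an invertible derivative. Positive matrices strictly contract Hilbert's projective metric [27], so the diameter of $W(\Delta)$ tends to zero uniformly with the length of $W$. The set

$$\Lambda=\bigcap_j\ \bigcup_{|W|=j}W(\Delta)$$

contains the direction of $v_0$ and is mapped into itself by $A$ and $A'$. It lies in the closure of the reachable directions, since $W(\Delta)$ contains the direction of the reachable vector $W\phi$.

Suppose that a thin set contains the cone of the restricted automaton. The points of $\Delta$ whose entire lines through the origin lie in that thin set form a definable set of dimension less than $m-1$. Its closure contains $\Lambda$. Among the closed definable subsets of $\Delta$ containing $\Lambda$, choose one, $Z$, of least dimension. Then $\dim Z<m-1$.

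By (O4) and minimality, $Z$ is a $C^r$ submanifold near some point of $\Lambda$. On a neighborhood of that point, $Z$ lies in the zero set of a $C^r$ function $h$ with nowhere vanishing gradient. Some word $W$ maps all of $\Delta$ into this neighborhood. Thus $g=h\circ W$ is $C^r$, has nonzero gradient, and vanishes on $\Lambda$.

Near the direction of $v_0$, represent directions by vectors $v_0+\sum_{i\ge1}u_iv_i$. The directions of $A^jA'v_0$ belong to $\Lambda$. They have coordinates $(\theta_i^ju_i)_i$, where all $u_i\ne0$ by 3). Taylor's formula gives

$$0=\sum_{|\alpha|<r}c_\alpha u^\alpha(\theta^\alpha)^j+O(\theta_+^{rj}).$$

By 2), the numbers $\theta^\alpha$ are distinct. Inverting a Vandermonde matrix on consecutive values of $j$ shows that each summand is itself $O(\theta_+^{rj})$. Since $|\theta_i|>\theta_+^r$, every coefficient $c_\alpha$ with $|\alpha|=1$ vanishes. This contradicts the nonvanishing of the gradient of $g$. □

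*Theorem V.1 (Stochastic Grammars):* Let $l,m,N\ge2$. Almost every stochastic grammar $\mathcal A$ with $m$ nonterminals, $l$ labels, and rank $N$ satisfies

$$K(\mathcal A)=\Theta\big(\sqrt{lm^{N+1}}+m^{\lfloor N/2\rfloor+1}\big),$$

with constants depending only on $N$. The upper bound holds for every grammar and uses two layers of logistic units.

*Proof:* The upper bound is Theorem III.2. We treat the two terms of the lower bound separately.

In part 2) of Lemma 6, every factor involves at most $\lfloor k/2\rfloor$ blocks. The $n$-realizable forms therefore lie in the image of a polynomial map with at most

$$nk\beta\,m^{\lfloor k/2\rfloor}$$

parameters. If this number is less than $m^k$, the closure of the image has measure zero. The distribution of $T_a$ is absolutely continuous. Lemma 7 and Theorem IV.1 thus give, almost surely,

$$(2K(\mathcal A)+2k)\,k\beta\ \ge\ m^{\lceil k/2\rceil}=m^{\lfloor N/2\rfloor+1}.$$

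This proves the second term.

For the first term, condition on a pair $(\phi,T_a)$ for which Lemma 7 holds. A proper linear subspace is thin, so there are trees $t_1,\dots,t_m$, using only the label $a$, whose vectors form a basis. Consider the finite set of trees

$$a\big(b(t_{i_1},\dots,t_{i_N}),\,t_j,\,\bot,\dots,\bot\big),\qquad b\ne a.$$

By nondegeneracy, the values of $f$ on this set are an invertible linear function of $(T_b)_{b\ne a}$. They are consequently uniformly distributed on a convex set of dimension $(l-1)m^{N+1}-m$.

An architecture with $z$ units has $O(z(Nz+\log l))$ weights. By (O2), the closure of its set of output vectors on these trees has at most that dimension. There are finitely many architectures for each $z$. Hence, almost surely, $z=K(\mathcal A)$ satisfies

$$z(Nz+\log l)=\Omega(lm^{N+1}).$$

Since $\log l=O(\sqrt l)$, this gives $z=\Omega(\sqrt{lm^{N+1}})$. □

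**TABLE I**
Node complexity for fixed rank $N\ge2$. The first row is the worst case for threshold units, from [1]. The other rows are proved here, in the sense of Definition 2.

| Automata | Rank $N$ | $N=2$, fixed $l$ |
|---|---|---|
| Deterministic | $\Theta(\sqrt{lm^N})$ | $\Theta(m)$ |
| Almost every stochastic grammar, $l,m\ge2$ | $\Theta(\sqrt{lm^{N+1}}+m^{\lfloor N/2\rfloor+1})$ | $\Theta(m^2)$ |
| Each full, nondegenerate automaton, fixed $l$ | $\Theta(\max_a\underline L(T_a))$ | $\Theta(\max_a\underline R(T_a))$ |

## VI. Conclusion

For full and nondegenerate weighted automata of fixed rank over a fixed alphabet, node complexity is an algebraic invariant of the transition maps, up to a constant factor. For these automata, this settles the value of the two improvements proposed in [1]. The linear coding of the states is optimal up to a constant, and so is the logistic function among tame activation functions. On binary trees, additional layers also gain at most a constant. Almost every binary stochastic grammar needs $\Omega(m^2)$ units, although a network of that size has room for far more weights than the grammar has rules when the alphabet is fixed.

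Three questions remain open. First, our proof shows that a network which is too small fails on some finite set of trees at some positive tolerance, but it bounds neither the set nor the tolerance. Second, the lower bound uses real-valued outputs. It does not cover deterministic automata, or networks that only decide whether $f(t)$ exceeds a cut point. Third, for $N\ge3$ we do not know whether a single recursive layer can attain the bound of Theorem V.1 when a deeper output network is applied at the root.
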